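\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{The Price of the Union Bound in Active Classification\\ and False-Discovery Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bounds of Jain and Jamieson for pool-based active classification and false discovery rate (FDR) control multiply a sum of inverse squared gaps by a VC dimension and by the logarithm of the pool size. The logarithm comes from a union bound, and in simple bandit problems adaptive sampling removes such factors. We show that here it cannot: for every bound $d\ge2$ on the VC dimension, there are instances on which no algorithm improves either result by more than a constant. We then find the exact price of the union bound for FDR control over halfspaces and axis-parallel boxes. If the true positives of the optimal set make up at least a $1/N$ fraction of the pool, the worst-case label complexity at tolerance $\eps$ is $\Theta(N\psi(N)/\eps^2)$. Here $\psi=1$ for halfspaces in two or three dimensions, $\psi=\log\log N$ for boxes in two or three dimensions, and $\psi=\log N$ for both from dimension four on. In the last case adaptivity gains only a constant over uniform sampling.
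\end{abstract}

\section{Introduction}

A screening experiment often looks for a small region, in a large pool of candidates, where a useful fraction of the candidates are hits. Many regions are compared, so some will look good by accident. The usual protection is a union bound, which multiplies the experimental budget by the logarithm of the number of regions. When the regions are disjoint, an adaptive experimenter avoids this cost by looking briefly at each one and returning only to the promising ones \cite{EMM}. Regions defined by features overlap heavily, and it is not clear whether the saving survives.

Jain and Jamieson \cite{JJ} gave adaptive algorithms for this problem and for agnostic classification over an arbitrary class of regions. Both of their guarantees contain a factor $V\log n$, where $V$ is a local VC dimension and $n$ is the size of the pool. They ask whether the $\log n$ can be improved \cite[Section 3.1]{JJ}, and they reduce it to $\log\log n$ for thresholds on a line. We show that no general improvement is possible, and that for geometric classes the answer changes between dimensions three and four.

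\textbf{Contributions.}
\begin{enumerate}
\item For each $d\ge2$ we construct classes of VC dimension at most $d$ on which both main theorems of \cite{JJ} are tight, including the whole factor $d\log n$ (Theorem~\ref{thm:tight}). The earlier adaptive lower bound of \cite{CGLQW} accounts for the factor $d$ only.
\item For the class of all linear separators in $\R^D$, $D\ge5$, we show that uniform sampling is worst-case optimal for FDR control, up to a constant independent of $D$ (Theorem~\ref{thm:all}).
\item We determine, up to constants, the worst-case label complexity of FDR control over classes of boxes in every dimension and of halfspaces in every dimension $D\ge2$ (Theorem~\ref{thm:table}). The low-dimensional upper bounds come from a new algorithm (Theorem~\ref{thm:alg}).
\end{enumerate}

\subsection{The Pool-Based Setting}

We use the model of \cite{JJ}. Requesting item $i\in[n]$ returns an independent $\mathrm{Ber}(\eta_i)$ label, where $\eta\in[0,1]^n$ is unknown. This is \textbf{stochastic noise}, and the special case $\eta\in\{0,1\}^n$ is \textbf{persistent noise}. Our lower bounds use only persistent noise, and our upper bounds allow stochastic noise. The learner knows a class $\Pi\subseteq2^{[n]}$ of VC dimension $V(\Pi)$ and a level $\alpha\in(0,1)$. Write
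\[
\eta_\pi=\sum_{i\in\pi}\eta_i,\qquad \mu_\pi=2\eta_\pi-|\pi|,\qquad FDR(\pi)=1-\eta_\pi/|\pi|.
\]
Thus $\eta_\pi$ counts true positives, and maximizing $\mu_\pi$ is the same as minimizing the $0/1$ risk. A set is \emph{FDR-controlled} if $FDR(\pi)\le\alpha$.

\begin{quote}
\textbf{Problem 1 (Classification).} Return the set $\pi^*\in\Pi$ with the largest $\mu_\pi$.

\textbf{Problem 2 (FDR Control).} Return the FDR-controlled set $\pi^*_\alpha\in\Pi$ with the largest $\eta_\pi$.

\textbf{Problem 3 (FDR Control with a Tolerance).} Given $\eps>0$, $N\ge2$ and the promise that $\eta_{\pi^*_\alpha}\ge n/N$, return $\pi\in\Pi$ with $FDR(\pi)\le\alpha+\eps$ and $\eta_\pi\ge(1-\eps)\eta_{\pi^*_\alpha}$.
\end{quote}

The first two problems are those of \cite{JJ}. The third lets us compare classes without assumptions on gaps. An algorithm \emph{solves an instance with $T$ labels} if, with probability at least $2/3$, it returns a correct answer after at most $T$ requests. Throughout, $\beta=1-\alpha$ and $\eps_0=\min\{\alpha,\beta\}/8$. Logarithms are natural, and implied constants may depend on $\alpha$.

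\section{Related Work}

\textbf{Active Classification.} Katz-Samuels et al.\ \cite{KZJJ} replace the sampling rule of \cite{JJ} by an experimental design. Their guarantee involves a design value $\rho^*$ and a squared Gaussian width $\gamma^*$, related by $\gamma^*=O(\rho^*d\log(n/d))$ for VC dimension $d$. Theorem~\ref{thm:tight} shows that every algorithm can be forced to pay this whole factor over $\rho^*$. The minimax analysis of \cite{HY} determines label complexities up to logarithmic factors, so it does not address our question.

\textbf{Combinatorial Bandits.} The closest result is due to Chen et al.\ \cite{CGLQW}, who show that an adaptive algorithm may need $\Omega(\log|\Pi|)$ times the change-of-measure lower bound. Their sets are at pairwise distance $\Omega(n)$, so Haussler's packing bound \cite{Hau} gives $\log|\Pi|=O(V(\Pi))$ for their classes. At fixed VC dimension their factor is therefore a constant. Cao and Krishnamurthy \cite{CK} prove a lower bound involving local cardinalities, but for uniform sampling. Maiti, Xu and Jamieson \cite{MXJ} identify linear bandit action sets on which adaptivity gains at most logarithmic factors. Our concern is whether it gains those factors.

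\textbf{Combinatorial Testing.} When all the data are observed, the difficulty of detecting a planted set is bounded through an exponential moment of the overlap of two random sets \cite{ACHZ,ABDL}. We use a truncated form of this moment to bound how often an adaptive algorithm hits the planted set.

\textbf{Nets and Range Searching.} The smallest sets that meet every range containing a $1/N$ fraction of the pool have worst-case size $\Theta(N\psi(N))$, with the same $\psi$ as ours \cite{MSW,AES,PT}. Those lower bounds do not imply ours, since $O(N)$ random items already hit the one set that matters. We do borrow geometry from this literature. The four-dimensional example uses digit rectangles and the embeddings of Pach and Tardos \cite{PT}; see also the butterfly reduction in \cite{Pat}. The planar example is the classical digit-reversal point set (see \cite{Cha}). The polynomial example extends the lifting of lines to $\R^5$ described in \cite{CH}. Our algorithm uses shallow cuttings \cite{Mat} and follows the pattern of sampling and then repairing used for nets in \cite{AES}.

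\section{Lower Bounds for Classification and FDR Control}

Let $\widetilde\Delta_\pi=(\mu_{\pi^*}-\mu_\pi)/|\pi\Delta\pi^*|$ and $\Delta_{\pi,\alpha}=|FDR(\pi)-\alpha|$. At confidence $1-\delta$, Theorem 1 of \cite{JJ} bounds the labels needed for Problem 1 by a constant times
\[
T_{\rm cl}=\sum_{i=1}^n\ \max_{\pi:\,i\in\pi\Delta\pi^*}\frac{V_{\pi,\pi^*}}{|\pi\Delta\pi^*|\,\widetilde\Delta_\pi^2}\log\big(n\log(\widetilde\Delta_\pi^{-2})/\delta\big).
\]
When only one set is FDR-controlled, their bound for Problem 2 (Theorem 2 there) is at most a constant times
\[
T_{\rm fdr}=\sum_{i=1}^n\ \max_{\pi:\,i\in\pi}\frac{V_\pi}{|\pi|\,\Delta_{\pi,\alpha}^2}\log\big(n\log(\Delta_{\pi,\alpha}^{-2})/\delta\big).
\]
We read the inner logarithms as at least $1$. The only property of the local dimensions that we need is $V_\pi,V_{\pi,\pi^*}\le V(\Pi)$.

\begin{theorem}\label{thm:tight}
Fix $d\ge2$ and let $N$ be sufficiently large in terms of $\alpha$ and $d$. Let $\eps\in[1/N,\eps_0]$ and let $1\le u\le N$ be an integer. There are integers $n,K$ with $n/K=\Theta(N)$, a class $\Pi$ of $K$-element subsets of $[n]$ with $V(\Pi)\le d$, and a set $\mathcal Y\subseteq\{0,1\}^n$, such that the following hold with
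\[
T^*=\frac{n}{K\eps^2}\,d\log n .
\]
\begin{enumerate}
\item For each $\eta\in\mathcal Y$, exactly one set is FDR-controlled, and it is the unique risk minimizer. At $\delta=1/3$, both $T_{\rm cl}$ and $T_{\rm fdr}$ are $O(T^*)$.
\item An algorithm that solves Problem 1, or Problem 2, with $T$ labels for every $\eta\in\mathcal Y$ has $T=\Omega(T^*)$.
\end{enumerate}
Moreover $T^*=\Theta(n/u)$. The implied constants depend only on $\alpha$.
\end{theorem}

The parameter $u$ shows that the bounds remain tight when they are a polynomially small fraction of the pool. The theorem also extends to nondegenerate arms. Replacing each $\eta_i$ by $(\beta+\eta_i)/2$ halves all the gaps and preserves the answer, and a request to the new instance can be simulated by one request to the old.

The same cost appears for an unrestricted, familiar class. A pool in $\R^D$ is a list of feature vectors $x_1,\dots,x_n$, not necessarily distinct. A region \emph{cuts out} the set of indices of the vectors it contains.

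\begin{theorem}\label{thm:all}
Let $D\ge5$, let $N$ be sufficiently large in terms of $\alpha$ and $D$, and let $0<\eps\le\eps_0$. There is a pool in $\R^D$ on which Problem 3, for the class of all sets cut out by halfspaces, requires $\Omega(DN\log N/\eps^2)$ labels. On every pool in $\R^D$, uniform sampling solves it with $O(DN\log N/\eps^2)$ labels. The implied constants depend only on $\alpha$.
\end{theorem}

\subsection{Comparison with Previous Lower Bounds}

\textbf{Change of measure.} On the instances of Theorem~\ref{thm:tight}, the uniform design gives
\[
\rho^*\le\max_{\pi\ne\pi^*}\frac{n|\pi\Delta\pi^*|}{(\mu_{\pi^*}-\mu_\pi)^2}\le\frac{n}{K\eps^2}.
\]
Hence every algorithm needs $\Omega(\rho^*d\log n)$ labels on one of them. This ratio is unbounded already for $d=2$.

\textbf{Homogeneous instances.} The usual hard instance has one mean on a planted set and a slightly lower mean elsewhere. For our class such instances are too easy. Its members are graphs of polynomials of degree less than $d$ in a grid. If every request returned a fresh label, median elimination \cite{EMM} in $d$ columns would find the planted graph with $O(Nd\log d/\eps^2)$ requests. We instead draw the labels once and freeze them. Each grid point then holds only a bounded amount of evidence, and the algorithm must combine evidence along overlapping sets.

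\subsection{Connections to Set Overlaps}\label{sec:design}

All of our lower bounds come from one combinatorial quantity. For $0<\eps\le\eps_0$ put
\[
\lambda=\frac{\alpha\beta}{48},\qquad \chi=\frac{12\eps^2}{\alpha\beta},\qquad w=\lfloor1/\chi\rfloor .
\]
Since $\chi\le3/16$, we have $1/2\le\chi w\le1$, and so $\eps^2w\ge2\lambda$.

Let $\F$ be a nonempty family of $k$-element subsets of a finite set $X$, whose elements we call \emph{cells}. Let $M$ be the largest number of members that meet a single member, counting that member itself. For an integer $h\ge1$, call $\F$ an \emph{$h$-design} if
\begin{equation}\label{eq:design}
|A\cap B|\le k/6\ \text{ for distinct }A,B\in\F,\qquad\text{and}\qquad \lambda k\ge h+\log M+10 .
\end{equation}
For independent uniform $A,B\in\F$, define
\[
\Phi=\E\Big[\,|A\cap B|\,e^{\min\{h,|A\cap B|\}}\Big].
\]
Form a pool by putting $w$ items in each cell. For $A\subseteq X$, let $\pi_A$ be the set of items in the cells of $A$. For a labeling $y\in\{0,1\}^n$, let $\bar y_A$ be the mean label on $\pi_A$. Say that $y$ is \emph{good for} $A\in\F$ if
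\[
\bar y_A\ge\beta+\eps/2\qquad\text{and}\qquad \bar y_B<\beta-\eps\ \text{ for all }B\in\F\setminus\{A\}.
\]

\begin{proposition}\label{prop:design}
Let $\F$ be an $h$-design. Suppose that, for every $A\in\F$ and every labeling good for $A$, an algorithm returns $\pi_A$ within $T$ requests with probability at least $2/3$. Then
\[
T\ge hw\Big(\frac{h}{3\Phi}-1\Big).
\]
\end{proposition}

If the members of $\F$ cover $X$ evenly, then $\E|A\cap B|=k^2/|X|$. When the exponential weight changes this by only a constant and $h=\Omega(k)$, the proposition forces the algorithm to read a constant fraction of the pool.

The second condition in \eqref{eq:design} involves $M$ rather than $|\F|$. This matters in dimensions two and four, where our sets are too small for a union bound over $\F$ to exclude accidental discoveries. We condition the labels on having no such accident. They are then dependent, but the conditioning event is decreasing, and Harris's inequality preserves the supermartingales used in the proof.

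\section{Geometric FDR Control}

For a family $\mathcal R$ of regions in $\R^D$, let $\Lambda_{\mathcal R}(N,\eps)$ be the least $T$ with the following property. For every pool in $\R^D$ and every class $\Pi$ whose members are cut out by $\mathcal R$, some algorithm solves Problem 3 with $T$ labels for all $\eta$ satisfying the promise.

\begin{theorem}\label{thm:table}
For $N$ sufficiently large in terms of $\alpha$ and $D$, and all $0<\eps\le\eps_0$,
\[
\Lambda_{\mathcal R}(N,\eps)=\Theta\big(N\psi(N)/\eps^2\big),
\]
where the constants depend only on $\alpha$ and $D$, and $\psi$ is as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
$\mathcal R$ & $\psi(N)$\\
\midrule
intervals in $\R$; halfspaces in $\R^2$ or $\R^3$ & $1$\\
axis-parallel boxes in $\R^2$ or $\R^3$ & $\log\log N$\\
halfspaces or axis-parallel boxes in $\R^D$, $D\ge4$ & $\log N$\\
\bottomrule
\end{tabular}
\end{center}
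In every row, non-adaptive algorithms have worst-case complexity $\Theta(N\log N/\eps^2)$.
\end{theorem}

In low dimensions the many members of $\Pi$ fit inside a few sets that are not much larger. Call a family $\U$ of subsets of $[n]$ an \emph{$(r,v)$-cover of $\Pi$ at scale $N$}, and its members \emph{containers}, if the following hold.
\begin{itemize}
\item Every container has at least $n/N$ items.
\item There is a class $\mathcal S$ with $V(\mathcal S)\le v$ such that each $\pi\in\Pi$ with $|\pi|\ge n/N$ is a disjoint union of at most $r$ \emph{pieces} from $\mathcal S$, each lying in a container of size at most $r|\pi|$.
\end{itemize}
Fix the pieces and containers of each such $\pi$. Algorithm 1 keeps a working sample of labeled draws for each container $U$. For a piece $S\subseteq U$, it estimates $\eta_S$ by $|U|$ times the fraction of this sample that lies in $S$ and has label $1$. An empty sample gives the estimate $0$. The estimate $\widehat\eta_\pi$ is the sum over the pieces of $\pi$.

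\begin{center}
\fbox{\parbox{0.93\linewidth}{\small
\textbf{Algorithm 1: Sample and Repair}

\textbf{Input:} $\alpha,\eps,\delta,N$ and an $(r,v)$-cover $\U$.

Set $\gamma=\beta\eps/4$, $\xi=\delta/(4r+4|\U|/N)$ and $b=\lceil C_0r^4\gamma^{-2}(v+\log(1/\xi))\rceil$, where $C_0$ is an absolute constant.

Label $\lceil2bN\rceil$ independent uniform draws from $[n]$. The working sample of $U$ consists of those that fall in $U$.

Draw $J$ uniformly from $\{1,\dots,\lceil N\rceil\}$. \textbf{For} $j=1,\dots,J$:
\begin{enumerate}
\item \emph{Select.} Among $\pi\in\Pi$ with $|\pi|\ge n/N$ and $\widehat\eta_\pi\ge(\beta-\gamma)|\pi|$, let $\widehat\pi_j$ maximize $\widehat\eta_\pi$. If there is none, take any member of size at least $n/N$.
\item \emph{Repair.} For each container $U$ of $\widehat\pi_j$, label $b$ new independent uniform draws from $U$. Its working sample becomes all the repair draws made for $U$ so far.
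\end{enumerate}
\textbf{Output:} $\widehat\pi_J$.
}}
\end{center}

\begin{theorem}\label{thm:alg}
Let $\eps,\delta\in(0,1)$ and $r,v\ge1$. With probability at least $1-\delta$, Algorithm 1 returns a correct answer to Problem 3. The number of labels it requests is
\[
O\Big(\frac{r^5N}{\eps^2}\Big(v+\log\frac{r+|\U|/N}{\delta}\Big)\Big).
\]
\end{theorem}

The first sample is allowed to leave about $\delta N$ containers with inaccurate estimates. When such an estimate contributes to a selection, it is replaced, so most selections are sound. Only the containers of $\pi^*_\alpha$ must be accurate at all times. The same asymmetry is used in optimistic best-arm algorithms \cite{JMNB}, and returning a random round is a standard device \cite{BMS}.

\textbf{Low-dimensional classes.} Halfspaces in $\R^3$ have covers with $|\U|=O(N)$, and boxes in $\R^3$ have covers with $|\U|=O(N\log^3N)$, both with bounded $r$ and $v$. This gives the upper bounds in the first two rows of Theorem~\ref{thm:table}. Discs in the plane lift to halfspaces in $\R^3$, so they also need no logarithm.

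\textbf{Scope.} Algorithm 1 solves Problem 2 whenever $\pi^*_\alpha$ is the only correct answer to Problem 3, but its guarantee does not adapt to unequal gaps as those of \cite{JJ} do. Theorem~\ref{thm:table} takes the worst case over subclasses of the given regions. We do not know whether its lower bounds hold for the class of \emph{all} boxes, or of \emph{all} halfspaces in $\R^4$. Theorem~\ref{thm:all} settles this for halfspaces when $D\ge5$.

\begin{thebibliography}{99}\small
\bibitem{ABDL} L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. \emph{Ann. Statist.} 38, 2010.
\bibitem{ACHZ} E. Arias-Castro, E. Cand\`es, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 2008.
\bibitem{AES} B. Aronov, E. Ezra, M. Sharir. Small-size $\eps$-nets for axis-parallel rectangles and boxes. \emph{SIAM J. Comput.} 39, 2010.
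\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{BMS} S. Bubeck, R. Munos, G. Stoltz. Pure exploration in multi-armed bandits problems. \emph{ALT}, 2009.
\bibitem{CK} T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. \emph{COLT}, 2019. arXiv:1711.08018.
\bibitem{CH} T. Chan, S. Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. \emph{SODA}, 2023. arXiv:2112.14829.
\bibitem{Cha} B. Chazelle. Lower bounds for orthogonal range searching I: the reporting case. \emph{J. ACM} 37, 1990.
\bibitem{CGLQW} L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. \emph{COLT}, 2017. arXiv:1706.01081.
\bibitem{EMM} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
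\bibitem{HY} S. Hanneke, L. Yang. Minimax analysis of active learning. \emph{JMLR} 16, 2015.
\bibitem{HS} S. Har-Peled, M. Sharir. Relative $(p,\eps)$-approximations in geometry. \emph{Discrete Comput. Geom.} 45, 2011.
\bibitem{Har} T. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.
\bibitem{JJ} L. Jain, K. Jamieson. A new perspective on pool-based active classification and false-discovery control. \emph{NeurIPS}, 2019. arXiv:2008.06555.
\bibitem{JMNB} K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
\bibitem{KZJJ} J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. \emph{ICML}, 2021. arXiv:2105.06499.
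\bibitem{LLS} Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. System Sci.} 62, 2001.
\bibitem{MXJ} A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{Mat} J. Matou\v{s}ek. Reporting points in halfspaces. \emph{Comput. Geom.} 2, 1992.
\bibitem{MSW} J. Matou\v{s}ek, R. Seidel, E. Welzl. How to net a lot with little: small $\eps$-nets for disks and halfspaces. \emph{SoCG}, 1990.
\bibitem{PT} J. Pach, G. Tardos. Tight lower bounds for the size of epsilon-nets. \emph{J. Amer. Math. Soc.} 26, 2013. arXiv:1012.1240.
\bibitem{Pat} M. P\u{a}tra\c{s}cu. Unifying the landscape of cell-probe lower bounds. \emph{SIAM J. Comput.} 40, 2011.
\end{thebibliography}

\appendix

\section{Hitting a Planted Set}

We use the notation of Section~\ref{sec:design}. Let $p_0=\beta-2\eps$, $p_1=\beta+\eps$ and $H=hw$. Under $P_0$ the labels are independent $\mathrm{Ber}(p_0)$. Under $P_A$ they are independent, with law $\mathrm{Ber}(p_1)$ on $\pi_A$ and $\mathrm{Ber}(p_0)$ elsewhere.

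Under any of these laws, Hoeffding's inequality gives, for nonempty $B\subseteq X$,
\begin{equation}\label{eq:hoef}
\Pr\big(\bar y_B\ge\E\bar y_B+\eps/2\big)\le e^{-\eps^2w|B|/2}\le e^{-\lambda|B|},
\end{equation}
and the same bound holds for the lower tail. We also use Harris's inequality \cite{Har}: under a product measure on $\{0,1\}^n$, conditioning on a decreasing event does not raise the probability of an increasing event.

\begin{lemma}\label{lem:hit}
Let $\F$ be an $h$-design. For each $A\in\F$ there is a law $Q_A$, obtained by conditioning $P_A$ on a decreasing event, such that the following hold.
\begin{enumerate}
\item With $Q_A$-probability at least $1-e^{-10}$, the labeling is good for $A$.
\item Draw $A$ uniformly from $\F$ and then $y\sim Q_A$. For any adaptive procedure making at most $T$ requests, the number $\nu_A$ of distinct requested items in $\pi_A$ satisfies
\[
\E\min\{\nu_A,H\}\le\sqrt{Tw\Phi}+H/100 .
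\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: The conditioned laws.} Call $B\in\F$ \emph{rich} if $\bar y_B\ge\beta-\eps$. Let $G$ be the event that no member is rich, and $G_A$ the event that no member disjoint from $A$ is rich. Both events are decreasing and contain the zero labeling. Also $G\subseteq G_A$, and $G_A$ does not involve the labels on $\pi_A$. Define
\[
Q_A=P_A(\cdot\mid G_A),\qquad Q'_A=P_0(\cdot\mid G_A),\qquad Q=P_0(\cdot\mid G)=Q'_A(\cdot\mid G).
\]

For $B\ne A$, the first condition in \eqref{eq:design} gives $\E_{P_A}\bar y_B\le\beta-3\eps/2$. By \eqref{eq:hoef} and Harris's inequality, $Q_A(B\text{ is rich})\le e^{-\lambda k}$. Under $Q_A$ only members that meet $A$ can be rich. The labels on $\pi_A$ are unaffected by the conditioning, so $Q_A(\bar y_A<\beta+\eps/2)\le e^{-\lambda k}$. Thus the labeling fails to be good with probability at most $Me^{-\lambda k}\le e^{-10}$, which proves part 1. The same argument under $P_0$ gives
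\begin{equation}\label{eq:close}
Q'_A(G^c)\le Me^{-\lambda k}\le e^{-h-10}.
\end{equation}

\textbf{Step 2: Change of measure.} By fixing its coins, we may take the procedure to be deterministic. We may also assume that $T\le n$ and that it requests exactly $T$ distinct items $I_1,\dots,I_T$. The item $I_t$ is determined by the first $t-1$ labels.

Put $\ell(1)=p_1/p_0$ and $\ell(0)=(1-p_1)/(1-p_0)$. The function $\ell$ is positive and increasing. Since $p_0\ge3\beta/4$ and $1-p_0\ge\alpha$, any Bernoulli variable $Y$ with mean at most $p_0$ satisfies
\begin{equation}\label{eq:mom}
\E\,\ell(Y)\le1,\qquad \E\,\ell(Y)^2\le1+\frac{9\eps^2}{p_0(1-p_0)}\le1+\chi .
\end{equation}

Say that step $t$ is \emph{counted for $A$} if it is one of the first $H$ steps with $I_t\in\pi_A$. This is determined by the first $t-1$ labels. Let $L_A(t)$ be the product of $\ell(y_{I_s})$ over the steps $s\le t$ counted for $A$, and let
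\[
f_A=\sum_{t\text{ counted for }A}L_A(t-1).
\]
We have $dQ_A/dQ'_A=\prod_{i\in\pi_A}\ell(y_i)$. Under $Q'_A$, given any history, the unrequested labels in $\pi_A$ are independent $\mathrm{Ber}(p_0)$. So on the event that $t$ is counted for $A$, the likelihood ratio of the first $t-1$ observations is $L_A(t-1)$. Summing over $t$,
\begin{equation}\label{eq:com}
\E_{Q_A}\min\{\nu_A,H\}=\E_{Q'_A}f_A .
\end{equation}

\textbf{Step 3: A common reference law.} For $j\le H$, let $\tau_j$ be the time just before the $j$th step counted for $A$, or $T$ if there is no such step. This is a stopping time, and $f_A\le\sum_{j\le H}L_A(\tau_j)$.

Let $m_A(t)$ be the number of steps up to $t$ counted for $A$. By \eqref{eq:mom}, $L_A(t)^2(1+\chi)^{-m_A(t)}$ is a supermartingale under $Q'_A$. Hence $\E_{Q'_A}L_A(\tau_j)^2\le(1+\chi)^H\le e^h$, and so $\E_{Q'_A}f_A^2\le H^2e^h$. Splitting on $G$ and applying Cauchy--Schwarz with \eqref{eq:close},
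\begin{equation}\label{eq:ref}
\E_{Q'_A}f_A\le\E_Qf_A+\sqrt{H^2e^h\,Q'_A(G^c)}\le\E_Qf_A+He^{-5}\le\E_Qf_A+H/100 .
\end{equation}

\textbf{Step 4: The second moment.} Fix a history of positive $Q$-probability. Given this history, the unrequested labels follow a product of $\mathrm{Ber}(p_0)$ laws conditioned on a decreasing event. By Harris's inequality the next label has conditional mean at most $p_0$, so \eqref{eq:mom} applies to it.

For $A,B\in\F$, possibly equal, let $m_{AB}(t)$ be the number of steps up to $t$ counted for both. It follows that
\[
L_A(t)L_B(t)(1+\chi)^{-m_{AB}(t)}
\]
is a supermartingale under $Q$. Since $m_{AB}(t)\le w\min\{h,|A\cap B|\}$ and $\chi w\le1$, every stopping time $\sigma\le T$ satisfies
\[
\E_Q\,L_A(\sigma)L_B(\sigma)\le e^{\min\{h,|A\cap B|\}}.
\]

Let $\sigma_i$ be the time just before item $i$ is requested, or $T$ if it never is. This is also a stopping time. Put
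\[
Z_i=\frac1{|\F|}\sum_{A:\,i\in\pi_A}L_A(\sigma_i).
\]
Expanding the square and using $|\pi_A\cap\pi_B|=w|A\cap B|$ gives $\sum_i\E_QZ_i^2\le w\Phi$. Therefore, by Cauchy--Schwarz,
\[
\frac1{|\F|}\sum_{A}\E_Qf_A\le\E_Q\sum_i\one\{i\text{ is requested}\}Z_i\le\sqrt{Tw\Phi}.
\]
Together with \eqref{eq:com} and \eqref{eq:ref}, this proves part 2.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Run the algorithm for at most $T$ requests. If it returns $\pi_B$ with $B\in\F$, request $H$ distinct items of $\pi_B$. This is possible because \eqref{eq:design} implies $h\le k$. Whenever the algorithm succeeds, $\nu_A\ge H$. Lemma~\ref{lem:hit} gives
\[
\tfrac23(1-e^{-10})H\le\sqrt{(T+H)w\Phi}+H/100 .
\]
Hence $(T+H)w\Phi\ge H^2/3$, which is the claim.
\end{proof}

\section{Proofs of the Lower Bounds}

For large $N$ we construct four $h$-designs, none depending on $\eps$, that satisfy
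\begin{equation}\label{eq:bal}
|X|\le\beta Nk,\qquad k=O(h),\qquad \Phi=O(k/N).
\end{equation}
Take $\Pi=\{\pi_A:A\in\F\}$. A labeling good for $A$ has at least $\beta kw\ge n/N$ positives in $\pi_A$, so it satisfies the promise of Problem 3. On such a labeling, $\pi_A$ is the only correct answer to each of the three problems. By \eqref{eq:bal} we have $h/\Phi=\Omega(N)$. Proposition~\ref{prop:design} therefore gives, for each problem,
\begin{equation}\label{eq:lb}
T=\Omega(Nh/\eps^2).
\end{equation}

\subsection{Graphs of Polynomials}

Fix $d\ge2$ and set
\[
k=\Big\lceil\frac{20d\log N}{\lambda\beta}\Big\rceil,\qquad q=\lfloor\sqrt N\rfloor,\qquad R=\lfloor\beta N/2\rfloor,\qquad h=\lfloor(d-1)\log q\rfloor .
\]
For large $N$ we have $qk^d\le R$, $q\ge de^dk$ and $h\ge(d\log N)/5$. Let $X=[k]\times[2R]$. Let $\F$ consist of the graphs over $[k]$ of the polynomials
\[
g(x)=a_0+a_1x+\dots+a_{d-1}x^{d-1},\qquad a_0\in[R],\quad a_1,\dots,a_{d-1}\in[q].
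\]
The graphs lie in $X$ because $1\le g(x)\le R+qk^d$.

Two distinct graphs share at most $d-1\le k/6$ cells. In particular $V(\F)\le d$, since shattering $d+1$ cells requires two members that share $d$ of them.

Fix $s$ cells in distinct columns, with $1\le s\le d$. For each choice of $a_s,\dots,a_{d-1}$, at most one choice of $a_0,\dots,a_{s-1}$ gives a graph through them. So a uniform member contains them with probability at most $1/(Rq^{s-1})$. The case $s=1$ gives $M\le kq^{d-1}$, and hence
\[
h+\log M+10\le(d-1)\log N+\log k+10\le\lambda k .
\]
Thus $\F$ is an $h$-design. Separating the cases $|A\cap B|=1$, $2\le|A\cap B|<d$ and $A=B$,
\[
\Phi\le\frac{ek}{R}+de^d\,\frac{k^2}{Rq}+\frac{ke^h}{Rq^{d-1}}\le\frac{5k}{R}.
\]
So \eqref{eq:bal} holds, with constants independent of $d$.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
In the pool of this design, replace each item by $u$ copies that belong to the same sets. Let $\mathcal Y$ consist of the good labelings, with all copies of an item given its label. Then $K=kwu$ and $n=2RK$. Since $k,u\le N$ and $w\le N^2$, we have $R\le n\le N^5$, so $\log n=\Theta(\log N)$. It follows that $T^*=\Theta(Nd\log N/\eps^2)=\Theta(n/u)$.

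An algorithm for the enlarged pool can be simulated on the original pool, so \eqref{eq:lb} proves part 2.

For part 1, take a labeling good for $A$. Every $\pi\in\Pi$ has $\Delta_{\pi,\alpha}\ge\eps/2$. Every $\pi\ne\pi^*=\pi_A$ has $\mu_{\pi^*}-\mu_\pi\ge3\eps K$ and $|\pi\Delta\pi^*|\le2K$, so $\widetilde\Delta_\pi\ge3\eps/2$. These bounds give
\[
\frac1{|\pi|\Delta_{\pi,\alpha}^2}\le\frac4{K\eps^2},\qquad
\frac1{|\pi\Delta\pi^*|\widetilde\Delta_\pi^2}=\frac{|\pi\Delta\pi^*|}{(\mu_{\pi^*}-\mu_\pi)^2}\le\frac{2}{9K\eps^2}.
\]
The local dimensions are at most $d$. The logarithmic factors are at most $\log(3n\log(4N^2))=O(\log n)$. Summing over the $n$ items proves part 1.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
Use the same design with $d=\lfloor(D+1)/3\rfloor$, so that $d\ge2$ and $3d-1\le D<4d$. Give the items of cell $(x,z)$ the feature vector
\[
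(z^2,\ z,zx,\dots,zx^{d-1},\ x,x^2,\dots,x^{2d-2})\in\R^{3d-1}\subseteq\R^D .
\]
The inequality $(z-g(x))^2\le1/2$ is affine in these features and cuts out the graph of $g$. Every halfspace cuts out $\pi_B$ for some $B\subseteq X$. By Sauer's lemma there are at most $(|X|+1)^{D+1}\le N^{8d}$ such sets $B$.

Let $E_A$ be the event that one of them has $|B|\ge\beta k/2$ and $\bar y_B\ge\E_{P_A}\bar y_B+\eps/2$. This event is increasing, so Harris's inequality and \eqref{eq:hoef} give
\[
Q_A(E_A)\le N^{8d}e^{-\lambda\beta k/2}\le N^{-2d}.
\]
Thus, with $Q_A$-probability at least $0.99$, the labeling is good for $A$ and $E_A$ fails. On such a labeling the promise holds. A correct answer $\pi_B$ has at least $(1-\eps)\beta kw$ positives, so $|B|\ge\beta k/2\ge h$. It also satisfies
\[
\beta-\eps\le\bar y_B<\beta-2\eps+3\eps\frac{|A\cap B|}{|B|}+\frac\eps2,
\]
so $|A\cap B|>|B|/6$.

Run the algorithm for at most $T$ requests. If it returns a set of at least $H$ items, request a uniformly random $H$-element subset of it. After a correct answer on a labeling as above, at least $H/6$ of these items lie in $\pi_A$ in expectation. Hence $\E\min\{\nu_A,H\}\ge0.99\cdot\frac23\cdot\frac16H=0.11H$. Lemma~\ref{lem:hit} gives $T+H\ge h^2w/(100\Phi)$, and therefore $T=\Omega(DN\log N/\eps^2)$.
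\end{proof}

The remaining three designs prove the lower bounds in Theorem~\ref{thm:table}. A lower bound in one dimension also holds in all higher dimensions.

\subsection{Windows of Periodic Words: Dimension Four}

Let $k$ be the largest integer with $8^k\le\beta N$, and let $h=\lfloor\lambda k/4\rfloor$. Let $\Sigma=\{0,\dots,7\}$ and $X=[k]\times\Sigma^k$. For each sequence $\omega=(\omega_1,\omega_2,\dots)$ over $\Sigma$ with $\omega_{i+k+h}=\omega_i$ for all $i$, put into $\F$ the set
\[
A_\omega=\{(j,\ \omega_j\omega_{j+1}\cdots\omega_{j+k-1}):j\in[k]\}.
\]

\textbf{Overlaps.} Any $k+h$ consecutive letters determine $\omega$, and they are independent and uniform when $\omega$ is uniform. In particular each cell lies in $8^h$ members, so $M\le k8^h$.

Suppose $A_\omega$ and $A_{\omega'}$ share at least $s\ge1$ cells, the first with index $j$. The first and last shared windows both contain position $k$. So the two sequences agree on the $k+s-1$ consecutive positions starting at $j$. Consequently, sets from distinct sequences share at most $h\le k/6$ cells, and
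\[
\Pr(|A\cap B|\ge s)\le k\,8^{-(k+s-1)}\qquad(1\le s\le h).
\]
For large $N$ we have $h+\log M+10\le0.8\lambda k+\log k+10\le\lambda k$, so $\F$ is an $h$-design. Moreover
\[
\Phi\le k8^{-k}\sum_{s\ge1}se^s8^{1-s}+ke^h8^{-k-h}\le k8^{-k}\Big(\frac{e}{(1-e/8)^2}+1\Big)\le8k\,8^{-k}.
\]
Since $8^k>\beta N/8$, condition \eqref{eq:bal} holds. Then \eqref{eq:lb} gives $T=\Omega(N\log N/\eps^2)$.

\textbf{Realization.} Define the integers
\[
x(\omega)=\sum_{i=1}^k\omega_i8^{i-1},\qquad z(\omega)=\sum_{i=k+1}^{2k-1}\omega_i8^{2k-1-i}.
\]
Write them in base $8$ with $k$ and $k-1$ digits respectively. Prescribing the $j$th window prescribes the leading $k-j+1$ digits of $x(\omega)$ and the leading $j-1$ digits of $z(\omega)$. So each cell has integers $a,a',b,b'$ such that it belongs to $A_\omega$ exactly when $a\le x(\omega)\le a'$ and $b\le z(\omega)\le b'$.

Place the items of that cell at $\theta=(a,-a',b,-b')\in\R^4$. Then $A_\omega$ is cut out by the orthant $\theta\le\zeta$, where $\zeta=(x(\omega),-x(\omega),z(\omega),-z(\omega))$, and hence by a box. For integer vectors, $\theta\le\zeta$ holds exactly when $\sum_{l=1}^45^{\theta_l-\zeta_l}\le4$. So if the items are placed at $(5^{\theta_1},\dots,5^{\theta_4})$ instead, the same sets are cut out by halfspaces.

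\subsection{Lines in a Cube: Rectangles}

Set
\[
m=\lfloor\sqrt{\log N}\rfloor,\qquad h=\lfloor\log m\rfloor,\qquad k=\lceil3\lambda^{-1}\log m\rceil,\qquad t=\lfloor\beta N/k^{m-1}\rfloor .
\]
For large $N$ we have $t\ge1$, so $N'=tk^{m-1}$ lies in $[\beta N/2,\beta N]$. Let $X=[t]\times\{0,\dots,k-1\}^m$. Let $\F$ consist of the sets obtained by letting one of the last $m$ coordinates vary and fixing all other coordinates.

\textbf{Overlaps.} We have $|X|=kN'$ and $|\F|=mN'$. Each cell lies in $m$ members, and distinct members share at most one cell. So $M\le km$, and \eqref{eq:design} holds for large $N$ because $\log k=o(\log m)$. Since $\E|A\cap B|=k/N'$,
\[
\Phi\le\frac{ek}{N'}+\frac{ke^h}{mN'}\le\frac{4k}{N'}.
\]
Thus \eqref{eq:bal} holds, and \eqref{eq:lb} gives $T=\Omega(N\log\log N/\eps^2)$.

\textbf{Realization.} Place the items of cell $(s,\omega_1,\dots,\omega_m)$ at
\[
\Big(sk^m+\sum_{i=1}^m\omega_ik^{m-i},\ \ sk^m+\sum_{i=1}^m\omega_ik^{i-1}\Big)\in\R^2 .
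\]
Fixing $s,\omega_1,\dots,\omega_{j-1}$ is the same as restricting the first coordinate to an interval. Fixing $s,\omega_{j+1},\dots,\omega_m$ is the same as restricting the second to an interval. So every member is cut out by an axis-parallel rectangle.

\subsection{Disjoint Sets}

Let $\F$ partition $X$ into $t=\lfloor\beta N\rfloor$ sets of $k=\lceil11/\lambda\rceil$ cells, and let $h=1$. Then $M=1$ and $\Phi=ek/t$, so \eqref{eq:lb} gives $T=\Omega(N/\eps^2)$. To realize the family by intervals, put all items of the $j$th set at $j\in\R$. For halfplanes, put them at the $j$th vertex of a convex polygon.

For non-adaptive algorithms, use the same family with $k=\lceil(\log t+10)/\lambda\rceil$. Draw $A$ uniformly and $y\sim P_A$. By \eqref{eq:hoef}, $y$ is good for $A$ with probability at least $0.99$. For a fixed set of $T$ items, the mutual information between $A$ and their labels is at most the average over $A$ of the divergence of $P_A$ from $P_0$ on those items. This is at most $\chi T/t$, because $\mathrm{KL}(\mathrm{Ber}(p_1)\,\|\,\mathrm{Ber}(p_0))\le\chi$. Fano's inequality then requires $\chi T/t\ge0.66\log t-\log2$. Hence $T=\Omega(N\log N/\eps^2)$ in every row of Theorem~\ref{thm:table}.

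\section{Proofs of the Upper Bounds}

\subsection{Selection and Uniform Sampling}

\begin{lemma}\label{lem:select}
Let $\widehat\pi$ be chosen by the Select step of Algorithm 1 from arbitrary estimates. If $|\widehat\eta_\pi-\eta_\pi|\le\gamma|\pi|$ for both $\pi=\pi^*_\alpha$ and $\pi=\widehat\pi$, then $\widehat\pi$ is a correct answer to Problem 3.
\end{lemma}

\begin{proof}
The set $\pi^*_\alpha$ meets both conditions of the Select step, so $\widehat\pi$ does too. Hence $\eta_{\widehat\pi}\ge(\beta-2\gamma)|\widehat\pi|\ge\max\{\beta-\eps,\beta/2\}|\widehat\pi|$, which gives the FDR guarantee. Also
\[
(1+\eps/2)\eta_{\widehat\pi}\ge\eta_{\widehat\pi}+\gamma|\widehat\pi|\ge\widehat\eta_{\widehat\pi}\ge\widehat\eta_{\pi^*_\alpha}\ge\eta_{\pi^*_\alpha}-\gamma|\pi^*_\alpha|\ge(1-\eps/4)\eta_{\pi^*_\alpha},
\]
so $\eta_{\widehat\pi}\ge(1-\eps)\eta_{\pi^*_\alpha}$.
\end{proof}

We use the relative approximation theorem \cite{LLS,HS}. For a class of events of VC dimension $v\ge1$, an i.i.d.\ sample of size $O(vN\log N/\gamma^2)$ satisfies, with probability at least $2/3$,
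\[
|\widehat\Pr(E)-\Pr(E)|\le\gamma\max\{\Pr(E),1/N\}\quad\text{for every }E\text{ in the class}.
\]
Apply it to the events $\{I\in\pi,\ Y=1\}$, where $I$ is a uniform item and $Y$ is its label. This gives $|\widehat\eta_\pi-\eta_\pi|\le\gamma|\pi|$ for all $\pi$ with $|\pi|\ge n/N$. By Lemma~\ref{lem:select}, uniform sampling solves Problem 3 with $O(vN\log N/\eps^2)$ labels when $V(\Pi)\le v$.

Halfspaces in $\R^D$ have VC dimension $D+1$, and boxes have VC dimension $2D$. This proves the upper bound in Theorem~\ref{thm:all}. It also proves the upper bounds in Theorem~\ref{thm:table} for the last row and for non-adaptive algorithms.

\subsection{Proof of Theorem~\ref{thm:alg}}

The algorithm requests at most $\lceil2bN\rceil+rb\lceil N\rceil$ labels, which is the stated bound. For the analysis, run all $\lceil N\rceil$ rounds and draw $J$ afterwards. Also draw in advance, for each container, an infinite sequence of labeled repair draws.

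\textbf{Step 1: Bad states.} Say that $U$ is in \emph{state $s$} after $s$ repairs. In state $s\ge1$ its working sample is the first $sb$ draws of its sequence. Call $(U,s)$ \emph{bad} if the corresponding sample misestimates some $S\in\mathcal S$, $S\subseteq U$, by more than $\gamma'|U|$, where $\gamma'=\gamma/r^2$. This is defined whether or not the state is reached.

For $m$ i.i.d.\ draws and a class of events of VC dimension at most $v$, the largest deviation of an empirical frequency has expectation $O(\sqrt{v/m})$. It exceeds its expectation by $x$ with probability at most $e^{-2mx^2}$ \cite[Chapters 6 and 13]{BLM}. So if $C_0$ is large enough, a uniform sample from $U$ of size $m\ge b$ is bad with probability at most $e^{-m\gamma'^2/2}\le\xi^{m/b}$.

Hence $(U,s)$ is bad with probability at most $\xi^s$ for $s\ge1$. The number of initial draws in $U$ is binomial with mean at least $2b$, so it is below $b$ with probability at most $e^{-b/4}\le\xi$. Given their number, these draws are i.i.d.\ and uniform on $U$. So $(U,0)$ is bad with probability at most $2\xi$. Since $\xi\le1/4$, each container has at most $4\xi$ bad states in expectation.

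\textbf{Step 2: The optimal set.} The set $\pi^*_\alpha$ has at most $r$ containers. With probability at least $1-4r\xi$, none of them has a bad state.

\textbf{Step 3: The selected set.} Call round $j$ \emph{spoiled} if some container of $\widehat\pi_j$ is in a bad state when $\widehat\pi_j$ is selected. That container then leaves the state permanently. So the number of spoiled rounds is at most the number of bad pairs $(U,s)$, whose expectation is at most $4\xi|\U|$. Round $J$ is therefore spoiled with probability at most $4\xi|\U|/N$.

The two failure probabilities sum to $\delta$. If neither failure occurs, then in round $J$ each $\pi\in\{\pi^*_\alpha,\widehat\pi_J\}$ has estimation error at most $r\cdot\gamma'\cdot r|\pi|=\gamma|\pi|$. Lemma~\ref{lem:select} completes the proof. \qed

\subsection{Covers in Three Dimensions}

We use the shallow cutting theorem \cite{Mat}. For $m$ planes in general position in $\R^3$ and $1\le L\le m$, the points with at most $L$ planes below them can be covered by $O(m/L)$ simplices, possibly unbounded, each crossed by at most $L$ planes.

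Assign to each simplex that contains such a point the at most $2L$ planes that cross it or pass below it. Do the same with the vertical direction reversed. Point--plane duality then gives the following statement, which is trivial when $L>m$.

\begin{quote}
$(*)$ For any $m$ points in $\R^3$ and any integer $L\ge1$, there are $O(1+m/L)$ subsets of size $O(L)$ such that every set of at most $L$ points cut out by a halfspace lies in one of them.
\end{quote}

General position is not needed in $(*)$. Each of the finitely many sets is cut out by a non-vertical halfspace with no point on its boundary, so it survives a small perturbation of the points.

\begin{lemma}\label{lem:cover}
For any pool in $\R^3$ and any $N\ge2$, the sets cut out by halfspaces have an $(O(1),4)$-cover at scale $N$ with $O(N)$ containers. The sets cut out by axis-parallel boxes have an $(O(1),6)$-cover at scale $N$ with $O(N\log^3N)$ containers.
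\end{lemma}

\begin{proof}
\textbf{Step 1: Boxes with at most $L$ points.} After a small perturbation, no two points share a coordinate. Say that a box has \emph{type $j$} if it is bounded on at most one side in each coordinate after the $j$th. We claim that for any $m$ points there are
\[
F_j(m)=O\big((1+m/L)\log^j(2+m/L)\big)
\]
subsets of size $O(L)$ with the following property. Each box of type $j$ containing at most $L$ points splits into at most $2^j$ boxes, and the points of each lie in one of the subsets.

Boxes of type $0$ are orthants. For each of the eight orientations, replace each coordinate by $4^{\text{rank}}$ or $4^{-\text{rank}}$ as appropriate. As in the four-dimensional construction, orthants become halfspaces, so $(*)$ applies.

Now let $j\ge1$. If $m\le L$, use the whole point set. Otherwise split the points into halves by a plane perpendicular to the $j$th axis. A box that misses the plane is handled recursively in one half. A box that meets it splits into two boxes, each of which agrees on its half with a box of type $j-1$. Thus
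\[
F_j(m)\le2F_j(\lceil m/2\rceil)+2F_{j-1}(\lceil m/2\rceil),
\]
which proves the claim.

\textbf{Step 2: All sizes.} Apply $(*)$, or Step 1 with $j=3$, for each $L\in\{1,2,4,\dots\}$ with $n/N\le L<2n$. Add arbitrary items to each subset, if necessary, until it has at least $\min\{L,n\}\ge n/N$ items. These are the containers.

A set $\pi$ with $|\pi|\ge n/N$ uses the least power of two $L\ge|\pi|$, so its containers have size $O(|\pi|)$. It is a single piece cut out by a halfspace, or a disjoint union of at most eight pieces cut out by boxes. These classes of pieces have VC dimension at most $4$ and $6$ respectively. Finally, $n/L\le N$ and $\sum_L(1+n/L)=O(N)$, which gives the stated numbers of containers.
\end{proof}

A cover of a class is also a cover of each subclass. Halfplanes and rectangles are special cases of halfspaces and boxes in $\R^3$, and intervals become halfplanes under $x\mapsto(x,x^2)$. Lemma~\ref{lem:cover} and Theorem~\ref{thm:alg} with $\delta=1/3$ therefore give the upper bounds in the first two rows of Theorem~\ref{thm:table}. This completes its proof.

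\end{document}
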